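# Cuts in coinductive proof search: which lemmas preserve solvability in polarized intuitionistic logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coinductive proof search for the propositional focused calculus LJP studies *solutions*: cut-free derivations that may be infinite and obey no validity condition. The cut rule does not in general preserve the existence of a solution. We determine the formulas for which it does, and call them *safe*. First, solvability is shown to coincide with intuitionistic provability under a translation that treats hypotheses and goals differently. Next, we identify a syntactic class of *plain* formulas and prove that the safe formulas are exactly those interchangeable, on both sides of a sequent, with a plain one. Every formula has a computable plain counterpart, which is solvable in precisely the contexts where the formula may be used as a lemma. Finally, deciding safety is coNEXP-complete, and so is deciding admissibility, for solutions, of a rule with fixed formulas and an arbitrary shared context. Both lower bounds already hold for implicational formulas with negative atoms.

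## 1 Introduction and Motivation

Espírito Santo, Matthes and Pinto [1] study bottom-up proof search in LJP, a cut-free focused sequent calculus for polarized intuitionistic propositional logic. Their central notion is that of a *solution* of a sequent: a derivation tree, finite or infinite, all of whose inferences are correct. They prove that the existence of a solution is decidable, and observe that it depends on the polarities given to the atoms.

Proofs can be assembled from lemmas, because cut is admissible for them [3, 4]. This is not so for solutions. Let $a$ be a negative atom. The formula ${\downarrow}a\supset a$ is provable, and ${\downarrow}a\supset a\vdash a$ is solved by using the hypothesis forever. Yet $\vdash a$ has no solution. Other lemmas do no harm: cut on ${\downarrow}a\supset b$, for distinct negative atoms, always preserves solvability. The same implication between positive atoms does not. So we ask:

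> *For which formulas is cut admissible for solutions?*

We call these formulas *safe*, and answer the question for all of LJP in three steps.

The first step says what a solution proves. There are translations $(\cdot)^\ell$ and $(\cdot)^r$ into intuitionistic logic such that $\Gamma\vdash A$ is solvable iff $\Gamma^\ell\vdash A^r$ is provable (Theorem 3.7). Cut fails because the two translations differ.

The second step describes the safe formulas. Roughly, a formula is *plain* if no clause in it has a premise with the same head as itself, and its clauses with a shifted head merely forbid combinations of positive atoms. Plain formulas are safe. Conversely, every $F$ has a plain counterpart $F^\circ$ such that $\Gamma$ solves $F^\circ$ exactly when $F$ can be cut in context $\Gamma$. Hence $F$ is safe iff $F$ and $F^\circ$ are solved by the same contexts (Theorem 4.5).

The third step shows that this last condition is hard to recognize. Solvability can be decided in polynomial space, but safety is coNEXP-complete, even for implicational formulas with negative atoms (Theorem 5.1).

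**Comparison with earlier work.** Solvability is decided in [1, 2] for one sequent at a time, whereas safety quantifies over all contexts. The closest precedent we know is due to Farka, Komendantskaya and Hammond [5]. They observed that adding the lemma $A\Rightarrow A$ to a Horn program can change its greatest model, and excluded this by a guardedness condition on the *proof* of the lemma. Our conditions concern the *formula* alone, cover all connectives of LJP, and are necessary as well as sufficient.

**Plan of the paper.** Section 2 recalls LJP and defines safety. Section 3 analyzes solvability and gives the translation. Section 4 treats plain formulas, and Section 5 the decision problems. Section 6 concludes and discusses further related work.

## 2 Background on the system LJP and its solutions

**Formulas.** We write $a,b$ for negative atoms and $p,q$ for positive atoms. Negative and positive formulas are given by
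$$N,M::=a\mid{\uparrow}P\mid P\supset N\mid N\wedge M\qquad\qquad P,Q::=p\mid{\downarrow}N\mid\bot\mid P\vee Q .$$
The letters $A,B,F$ range over all formulas. A *left formula* $L$ is a positive atom or a negative formula. A *right formula* $R$ is a negative atom or a positive formula. Put ${\Downarrow}p=p$ and ${\Downarrow}N={\downarrow}N$.

The set $d(F)$ of *disjuncts* of $F$ is defined by
$$d({\Downarrow}L)=\{L\},\qquad d(\bot)=\emptyset,\qquad d(P\vee Q)=d(P)\cup d(Q),\qquad d(N)=\{N\}.$$

A negative formula has finitely many *clauses* $\vec P\to h$, with *premises* $\vec P=P_1,\dots,P_k$ and *head* $h$:

- $a$ and ${\uparrow}Q$ each have one clause, with no premises and with the formula itself as head;
- the clauses of $N\wedge M$ are those of $N$ and those of $M$;
- the clauses of $P\supset N$ are those of $N$, with $P$ added as a premise.

A *context* is a finite set of left formulas. Its clauses are those of its negative members. (The variables and repetitions present in the contexts of [1] have no effect on solvability.)

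For $\Delta=\{L_1,\dots,L_k\}$, we write $\Delta\supset A$ for ${\Downarrow}L_1\supset\dots\supset{\Downarrow}L_k\supset A$, where $A$ is replaced by ${\uparrow}A$ if it is positive. We write $\top$ for $\bot\supset{\uparrow}\bot$. *Implicational* formulas are built from negative atoms by forming ${\downarrow}N\supset M$, and in them we omit ${\downarrow}$.

**Proof system.** We erase proof terms and perform left inversion and left focusing in single steps. The rules of LJP then read as follows.

- $(\wedge)$ Infer $\Gamma\vdash N\wedge M$ from $\Gamma\vdash N$ and $\Gamma\vdash M$.
- $(\supset)$ Infer $\Gamma\vdash P\supset N$ from $\Gamma,L\vdash N$ for all $L\in d(P)$.
- $(\uparrow)$ Infer $\Gamma\vdash{\uparrow}P$ from $\Gamma\vdash P$.
- (ret) Infer $\Gamma\vdash P$ from $\Gamma\vdash[P]$.
- (ax) Infer $\Gamma\vdash[P]$ if some positive atom of $\Gamma$ lies in $d(P)$.
- $(\downarrow)$ Infer $\Gamma\vdash[P]$ from $\Gamma\vdash N$ for some $N\in d(P)$.
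- $(\mathrm L^-)$ If $\vec P\to a$ is a clause of $\Gamma$, infer $\Gamma\vdash a$ from all $\Gamma\vdash[P_i]$.
- $(\mathrm L^+)$ If $\vec P\to{\uparrow}Q$ is a clause of $\Gamma$, infer $\Gamma\vdash R$ from all $\Gamma\vdash[P_i]$ and $\Gamma,L\vdash R$ for all $L\in d(Q)$.

**Solutions.** A solution is a possibly infinite derivation. The parity condition of [1] asks that every infinite branch use the last two rules infinitely often. This is automatic, since the other rules decrease the succedent, counting $[P]$ as smaller than $P$.

We write $\Gamma\rhd A$, and say that $\Gamma$ *solves* $A$, if $\Gamma\vdash A$ has a solution. Likewise for $\Gamma\rhd[P]$. To show that all sequents in a set are solvable, it suffices to obtain each of them by a rule with premises in the set.

Weakening holds for $\rhd$, and is used silently. The first three rules give:
$$\Gamma\rhd N\iff\Gamma,L_1,\dots,L_k\rhd h\ \text{ for every clause }\vec P\to h\text{ of }N\text{ and all }L_i\in d(P_i).\tag{1}$$
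In particular, $\Gamma\rhd\Delta\supset A$ iff $\Gamma,\Delta\rhd A$. Using (1), a simultaneous induction on formulas gives *identity*: $\Gamma\rhd N$ if $N\in\Gamma$, and $\Gamma\rhd[P]$ if $d(P)$ meets $\Gamma$.

**Cuts.** Write $\Gamma\mid F\rhd A$ if $\Gamma,L\rhd A$ for all $L\in d(F)$. For negative $F$, this is just $\Gamma,F\rhd A$.

**Definition 2.1 (Safety).** $\Gamma$ *discharges* $F$ if $\Gamma\mid F\rhd A$ implies $\Gamma\rhd A$ for every $A$. The formula $F$ is *safe* if every context that solves $F$ discharges $F$.

Thus $F$ is safe iff cut on $F$ is admissible for solutions. The converse implication always holds: a context that discharges $F$ solves $F$, by identity with $A=F$.

**Example 2.2.** We saw that $a\supset a$ is unsafe. So is $N=p\supset{\uparrow}q$. The context $\{p,q\}$ solves $N$ and does not solve $\bot$, whereas $p,q,N\vdash\bot$ is solved by repeating $(\mathrm L^+)$ forever. In the same way, one cut on the provable formula ${\uparrow}{\downarrow}\top$ would solve every sequent $\Gamma\vdash A$.

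## 3 Analysis of solvability

### 3.1 Explosions and loops

**Definition 3.1.** $P$ is *ready* in $\Gamma$ if $d(P)$ contains a negative formula or a positive atom of $\Gamma$. A context is *explosive* if it has a clause $\vec P\to{\uparrow}Q$ whose premises are all ready in it. Any other context is a *world*.

Adding an implicational formula, in particular a negative atom, to a world yields a world.

**Lemma 3.2 (Explosion).** An explosive context solves every formula. In a world $\Gamma$, no solution ends with $(\mathrm L^+)$. Hence $\Gamma\rhd P$ iff $\Gamma\rhd[P]$, and $\Gamma$ does not solve $\bot$.

*Proof.* Consider the sequents $\Gamma\vdash A$ with $\Gamma$ explosive, together with the sequents $\Gamma\vdash[P]$ with $\Gamma$ explosive and $P$ ready. Each follows by a rule from sequents of this set: use $(\mathrm L^+)$ if $A$ is a right formula, one of the first three rules for any other $A$, and (ax) or $(\downarrow)$ for $[P]$.

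For the second claim, if $P$ is not ready, then no rule concludes $\Gamma\vdash[P]$. ∎

Explosive contexts therefore solve and discharge everything, and only worlds matter for safety.

Call $L$ *redundant* in $\Gamma$ if $\Gamma',L\rhd A$ implies $\Gamma'\rhd A$ for all $\Gamma'\supseteq\Gamma$ and all $A$. The following facts are immediate.

- Members of $\Gamma$ are redundant in $\Gamma$, and redundancy persists in larger contexts.
- If all members of $\Delta$ are redundant in $\Gamma$, then $\Gamma$ and $\Gamma,\Delta$ solve the same formulas and have the same redundant formulas. In particular, if one is a world, so is the other.

The next lemma is a form of the coinductive hypothesis rule of coinductive logic programming [6].

**Lemma 3.3 (Loops).** A world $\Gamma$ solves $a$ iff it has a clause $\vec P\to a$ such that $\Gamma,a\rhd P_i$ for all $i$. In that case $a$ is redundant in $\Gamma$.

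*Proof.* A solution of $\Gamma\vdash a$ ends with $(\mathrm L^-)$, which provides such a clause.

Conversely, fix such a clause. By Lemma 3.2, $\Gamma,a\rhd[P_i]$. Let $\mathcal X$ be the set of sequents $\Gamma'\vdash S$, with $\Gamma'\supseteq\Gamma$ and $S$ of the form $A$ or $[P]$, such that $\Gamma',a\rhd S$.

Take the last inference of a solution of $\Gamma',a\vdash S$. Removing the extra hypothesis $a$ gives an inference of $\Gamma'\vdash S$ with premises in $\mathcal X$, unless it is $(\mathrm L^-)$ on that very hypothesis. In that case $S=a$, and we apply $(\mathrm L^-)$ to $\vec P\to a$ instead. Its premises lie in $\mathcal X$ by weakening.

So all sequents of $\mathcal X$ are solvable. Hence $a$ is redundant in $\Gamma$, and $\Gamma\rhd a$ follows from $\Gamma,a\rhd a$. ∎

To sum up, for a world $\Gamma$ we have
$$\begin{array}{lcl}
\Gamma\rhd N\wedge M&\iff&\Gamma\rhd N\text{ and }\Gamma\rhd M,\\
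\Gamma\rhd P\supset N&\iff&\Gamma,L\rhd N\text{ for all }L\in d(P),\\
\Gamma\rhd{\uparrow}P&\iff&\Gamma\rhd P,\\
\Gamma\rhd P&\iff&\Gamma\rhd L\text{ for some }L\in d(P),\\
\Gamma\rhd p&\iff&p\in\Gamma,\\
\Gamma\rhd a&\iff&\Gamma\text{ has a clause }\vec P\to a\text{ with }\Gamma,a\rhd P_i\text{ for all }i.
\end{array}\tag{2}$$

The *rank* of $\Gamma\vdash A$ is a pair, ordered lexicographically: the number of negative atoms that occur in the sequent but are not members of $\Gamma$, and the size of $A$. Stop at explosive contexts, at positive atoms, and at negative atoms that belong to $\Gamma$. Then (2) is a recursion on the rank. Its depth is polynomial, so it runs in polynomial space.

### 3.2 Redundant hypotheses

By (2), a positive atom is redundant in a world iff it is a member of it. For negative formulas there is the following test.

**Lemma 3.4 (Test for redundancy).** $N$ is redundant in a world $\Gamma$ iff, for every world $\Gamma'\supseteq\Gamma$:

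1. no clause $\vec P\to{\uparrow}Q$ of $N$ has all its premises ready in $\Gamma'$;
2. for every clause $\vec P\to a$ of $N$, if $\Gamma',a\rhd P_i$ for all $i$, then $\Gamma'\rhd a$.

*Proof.* If $N$ is redundant, then $\Gamma',N$ is a world, which gives item 1. Under the hypothesis of item 2, Lemma 3.3 gives $\Gamma',N\rhd a$, so $\Gamma'\rhd a$.

Conversely, we show that $\Gamma',N\rhd A$ implies $\Gamma'\rhd A$ for all $\Gamma'\supseteq\Gamma$. We use induction on the rank of $\Gamma'\vdash A$, counting the atoms of $N$ as occurring in it. We may assume that $\Gamma'$ is a world. Then so is $\Gamma',N$, by item 1.

All cases of (2) are immediate except $A=a\notin\Gamma'$. There, some clause $\vec P\to a$ of $\Gamma',N$ has $\Gamma',N,a\rhd P_i$ for all $i$. By induction, $\Gamma',a\rhd P_i$. If the clause belongs to $\Gamma'$, apply Lemma 3.3. If it belongs to $N$, apply item 2. ∎

**Corollary 3.5.** If every clause of $N$ has an atomic head solved by the world $\Gamma$, then $N$ is redundant in $\Gamma$.

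**Lemma 3.6 (Discharge).** A world $\Gamma$ discharges $F$ iff some $L\in d(F)$ is redundant in $\Gamma$.

*Proof.* The "if" direction is immediate. Suppose that no $L\in d(F)$ is redundant. For each $L$, choose $\Gamma_L\supseteq\Gamma$ and $A_L$ such that $\Gamma_L,L$ solves $A_L$ and $\Gamma_L$ does not. Put
$$A=\bigvee_{L\in d(F)}{\downarrow}(\Gamma_L\supset A_L).$$
Then $\Gamma\mid F\rhd A$. By (2), $\Gamma$ does not solve $A$. ∎

### 3.3 Solvability as provability

We translate into unpolarized intuitionistic logic, keeping the atoms as propositional variables. In the translated formulas, $\top$ is ordinary truth. Let $P^\flat$ be $\top$ if $d(P)$ contains a negative formula, and $\bigvee d(P)$ otherwise. Put $p^r=p^\ell=p$ and $a^r=a$, and
$$P^r=\bigvee_{L\in d(P)}L^r,\qquad P^\ell=\bigvee_{L\in d(P)}L^\ell,$$
$$({\uparrow}P)^r=P^r,\qquad(N\wedge M)^r=N^r\wedge M^r,\qquad(P\supset N)^r=P^\ell\supset N^r.$$
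Finally, $N^\ell$ is the conjunction, over the clauses of $N$, of
$$\Bigl(a\supset\bigwedge_iP_i^r\Bigr)\supset a\ \text{ for }\vec P\to a,\qquad\qquad\neg\bigwedge_iP_i^\flat\ \text{ for }\vec P\to{\uparrow}Q.$$
Note that $a^\ell$ is equivalent to $a$.

**Theorem 3.7 (What a solution proves).** $\Gamma\rhd A$ iff $\Gamma^\ell\vdash A^r$ is intuitionistically provable.

*Proof.* From left to right, use induction on the rank. If $\Gamma$ is explosive, then $\Gamma^\ell$ proves $\bot$. Otherwise follow (2). In the last case of (2), with $a\notin\Gamma$, induction gives $\Gamma^\ell\vdash a\supset\bigwedge_iP_i^r$, and the translation of the clause yields $a$. The other cases are immediate.

For the converse, consider the Kripke model of all worlds, ordered by inclusion, in which a world forces the atoms it solves. We show, by simultaneous induction on formulas,
$$\Gamma\Vdash A^r\iff\Gamma\rhd A,\qquad\qquad\Gamma\Vdash L^\ell\iff L\text{ is redundant in }\Gamma.$$

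For the second equivalence, the case $L=p$ is clear. A world forces $P^\flat$ iff $P$ is ready in it. By induction and the last claim of Lemma 3.3, a world $\Gamma'$ forces $a\supset\bigwedge_iP_i^r$ iff $\Gamma',a\rhd P_i$ for all $i$. So forcing $N^\ell$ is exactly the test of Lemma 3.4.

For the first equivalence, only $A=P\supset N$ does not follow at once from (2). Let $\Gamma$ force $A^r$, and let $L\in d(P)$. Either $\Gamma,L$ is explosive, or it is a world forcing $L^\ell$ and hence $N^r$. In both cases it solves $N$. Conversely, let $\Gamma\rhd A$, and let $\Gamma'\supseteq\Gamma$ force $L^\ell$ for some $L\in d(P)$. Then $\Gamma',L\rhd N$ and $L$ is redundant in $\Gamma'$. So $\Gamma'\rhd N$, and $\Gamma'$ forces $N^r$.

Now let $\Gamma^\ell\vdash A^r$ be provable. If $\Gamma$ is explosive, it solves $A$. If it is a world, it forces $\Gamma^\ell$, hence $A^r$, and so it solves $A$. ∎

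**Corollary 3.8.** Let $a\in\Gamma$. Replacing $a$ by $\top$ throughout $\Delta$, throughout $A$, or both, does not affect whether $\Gamma,\Delta\rhd A$.

*Proof.* By induction on formulas, the replacement preserves both translations up to equivalence under the hypothesis $a$. Indeed, a clause with head $a$ becomes a clause with head ${\uparrow}\bot$ and a premise $\bot$, and both have translations provable from $a$. The formulas $P^\flat$ do not change. ∎

## 4 Plain formulas

### 4.1 A syntactic criterion for safety

**Definition 4.1 (Plain formulas).** Positive atoms are plain. Another positive formula is plain if all its disjuncts are. A negative formula is plain if each of its clauses has one of the following forms:

1. $\vec P\to a$, where each $P_i$ is plain and no disjunct of a $P_i$ has a clause with head $a$;
2. $\vec P\to{\uparrow}\bot$, where all disjuncts of the $P_i$ are positive atoms.

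For example, $\top$, $a\supset b$ and $(a\supset b)\supset a$ are plain, for $a\ne b$.

**Lemma 4.2.** Let $\Gamma$ be a world, and let $\Delta$ have no clause with head $a$. If $\Gamma,\Delta\rhd a$ and all members of $\Delta$ are redundant in $\Gamma,a$, then $\Gamma\rhd a$.

*Proof.* By redundancy, $\Gamma,a,\Delta$ is a world, hence so is $\Gamma,\Delta$. Lemma 3.3 gives a clause $\vec Q\to a$, necessarily of $\Gamma$, with $\Gamma,\Delta,a\rhd Q_j$ for all $j$. By redundancy, $\Gamma,a\rhd Q_j$. So $\Gamma\rhd a$ by Lemma 3.3. ∎

**Proposition 4.3.** A plain left formula is redundant in a world iff that world solves it. Every plain formula is safe.

*Proof.* A redundant formula is solved, by identity. For the converse, use induction on the formula. Positive atoms are clear. Let the world $\Gamma$ solve a plain $N$, and let $\Gamma'\supseteq\Gamma$ be a world. We check the two items of Lemma 3.4.

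If a clause of the second form had all its premises ready in $\Gamma'$, then (1) would give $\Gamma'\rhd{\uparrow}\bot$. This is impossible.

Let $\vec P\to a$ be a clause of the first form with $\Gamma',a\rhd P_i$ for all $i$. Choose $L_i\in d(P_i)$ solved by $\Gamma',a$. By induction, the $L_i$ are redundant in $\Gamma',a$. By (1), $\Gamma',\vec L\rhd a$. Lemma 4.2 gives $\Gamma'\rhd a$.

Safety now follows from (2) and Lemma 3.6. ∎

As an illustration, let $a\neq b$, and suppose that $\Gamma,a\rhd b$ and $\Gamma,b\rhd a$. Then $\Gamma\rhd a\supset b$, and $\Gamma,a\supset b\rhd b$ by Lemma 3.3. Cutting $a\supset b$ gives $\Gamma\rhd b$. So solvability obeys the anti-exchange law of convex geometries, which fails for provability.

Plainness is not necessary for safety: $(a\supset a)\wedge a$ is safe by Corollary 3.5. We now show that it is necessary up to equivalence.

### 4.2 The plain counterpart of a formula

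Write $L\approx L'$ if $L$ and $L'$ are redundant in the same worlds. In that case
$$\Gamma,L\rhd A\iff\Gamma,L'\rhd A.\tag{3}$$
To see this, let $\Gamma,L\rhd A$. Either $\Gamma,L'$ is explosive, or it is a world in which $L$ is redundant. In both cases it solves $A$.

Let $V$ be a finite set of atoms. A condition on worlds $\Gamma$ is *$V$-definable* if it is a finite disjunction of finite conjunctions of conditions $\Gamma\rhd L$, with $L$ a plain left formula over $V$. Definable conditions are closed under finite conjunction and disjunction.

**Proposition 4.4 (Normal forms).** The following hold effectively.

1. For every left formula $L$ over $V$, there is a plain left formula $L^\circ\approx L$ over $V$, of the same polarity.
2. For all $\Delta$ and $A$ over $V$, the condition $\Gamma,\Delta\rhd A$ on worlds $\Gamma$ is $V$-definable.

*Proof.* We use induction on the number of negative atoms in $V$.

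*Item 1.* Put $p^\circ=p$. For a negative formula, we replace each clause by plain formulas that impose the same condition in Lemma 3.4. Then we take the conjunction of all these formulas, or $\top$ if there are none.

In a clause $\vec P\to{\uparrow}Q$, delete the premises that have a negative disjunct, since they are always ready. Replace the head by ${\uparrow}\bot$.

For a clause $\vec P\to a$, Corollary 3.8 says that a world containing $a$ solves all $P_i$ iff it solves all $P_i[\top/a]$. By induction, the latter condition is $(V\setminus\{a\})$-definable. So there are sets $\Delta_1,\dots,\Delta_m$ of plain left formulas without $a$ such that it holds iff all members of some $\Delta_j$ are solved. Replace the clause by the plain formulas $\Delta_j\supset a$.

*Item 2.* We use a side induction on $A$, for all $\Delta$. Composite negative formulas are handled by the first three rules of LJP. For positive $P$, the context $\Gamma,\Delta$ solves $P$ iff it solves $\bot$ or some disjunct of $P$. Three cases remain.

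*Case $A=\bot$.* Let $U$ be the set of positive atoms that are members of $\Delta$. Then $\Gamma,\Delta$ is explosive iff $\Gamma,U$ is explosive, or some clause $\vec P\to{\uparrow}Q$ of $\Delta$ has all its premises ready in $\Gamma,U$. The first alternative says that $\Gamma$ solves the plain formula $U\supset\bot$. The second is a positive Boolean combination of conditions $\Gamma\rhd p$ with $p\in V$.

*Case $A=p$.* The condition holds iff $\Gamma,\Delta\rhd\bot$, or $p\in\Delta$, or $\Gamma\rhd p$.

*Case $A=a$.* By induction, let $\Delta'$ consist of the plain formulas $(L[\top/a])^\circ$ for $L\in\Delta$. They do not contain $a$. By Corollary 3.8 and (3), the contexts $\Gamma,\Delta,a$ and $\Gamma,\Delta',a$ solve the same formulas. We claim that $\Gamma,\Delta\rhd a$ iff one of the following holds:

- (i) $\Gamma,\Delta\rhd\bot$;
- (ii) $\Gamma\rhd\Delta'\supset a$;
- (iii) some clause $\vec P\to a$ of $\Delta$ has $\Gamma,\Delta,a\rhd P_i$ for all $i$.

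Indeed, if (i) fails, then $\Gamma,\Delta$ and $\Gamma,\Delta'$ are worlds. In Lemma 3.3, a clause of $\Gamma$ then corresponds to (ii), and a clause of $\Delta$ to (iii).

Condition (i) has been treated, and $\Delta'\supset a$ is plain. In (iii), $\Gamma,\Delta,a\rhd P_i$ is equivalent to $\Gamma,a\rhd(\Delta\supset P_i)[\top/a]$. By induction, this is a positive combination of conditions $\Gamma,a\rhd L$, with $L$ plain and free of $a$.

If $L=p$, such a condition says $\Gamma\rhd p$. If $L$ is negative, add the premise ${\downarrow}a$ to each clause of $L$ with atomic head. Let $L'$ be the conjunction of the resulting clauses and the remaining ones, written as formulas. Then $L'$ is plain. Moreover, $\Gamma,a\rhd L$ iff $\Gamma\rhd L'$, by (1) and because adding $a$ does not affect explosiveness. ∎

For positive $P$, put $P^\circ=\bigvee_{L\in d(P)}{\Downarrow}L^\circ$.

**Theorem 4.5 (Characterization of safety).** For every formula $F$, the formula $F^\circ$ is plain and computable from $F$, and for all $\Gamma$ and $A$:

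1. $\Gamma\mid F\rhd A$ iff $\Gamma\mid F^\circ\rhd A$;
2. $\Gamma$ discharges $F$ iff $\Gamma\rhd F^\circ$.

Hence $F$ is safe iff $F$ and $F^\circ$ are solved by the same contexts. The safe formulas are exactly those interchangeable with a plain formula in both premises of the cut rule.

*Proof.* Item 1 follows from (3). Item 2 is trivial for explosive $\Gamma$. By Lemma 3.6, a world discharges $F$ iff some $L\in d(F)$ is redundant in it, that is, iff some $L^\circ$ is. By Proposition 4.3 and (2), this holds iff the world solves $F^\circ$.

A context that discharges $F$ always solves $F$. So item 2 gives the stated criterion. Finally, a formula interchangeable with a plain one in both premises is safe by Proposition 4.3. ∎

For instance, we may take $(a\supset a)^\circ=a$ and $(p\supset{\uparrow}q)^\circ=p\supset{\uparrow}\bot$. Item 2 says that $F^\circ$ is the weakest formula one can solve in order to use $F$ as a lemma.

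## 5 Deciding problems on cuts and on rules

A *rule* $A_1,\dots,A_m/B$ is *admissible* if every context that solves all $A_i$ solves $B$. The formulas are fixed, and the context is arbitrary. The corresponding question for proofs is just an instance of provability.

**Theorem 5.1 (Complexity).** Safety of a formula of LJP and admissibility of a rule are both coNEXP-complete. Both are coNEXP-hard for implicational formulas. They remain hard if contexts and goals are also required to be implicational.

### 5.1 Upper bound

The formulas $L^\circ$ may be very large. The algorithm uses their existence but never constructs them.

Let $n$ be the size of the input, and let $\Phi$ be the set of its subformulas that are left formulas. For $\Delta\subseteq\Phi$ and a negative atom $b\in\Phi$, put
$$\langle\Delta,b\rangle:=\{L^\circ\mid L\in\Delta\}\supset b .$$
This formula has one clause. By Proposition 4.3, a world solves its premises iff all members of $\Delta$ are redundant in that world.

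Let $\Psi$ consist of $\Phi$, all $\langle\Delta,b\rangle$, and all $U\supset\bot$ with $U$ a set of positive atoms of $\Phi$. We represent $\langle\Delta,b\rangle$ by the pair $(\Delta,b)$. A subset of $\Psi$ then has a description of size $2^{O(n)}$, from which its explosiveness can be read off.

For $W\subseteq\Psi$ and a subformula $A$ of the input, define *direct solvability* $W\rhd_0A$ as follows. It holds if $W$ is explosive. Otherwise it follows the recursion (2), with one change: the clause of $\langle\Delta,b\rangle$ may be used exactly when $\Delta\subseteq W$.

The recursion only adds members of $\Phi$ to $W$, so $\rhd_0$ is decidable in time $2^{O(n)}$. Members of a context are redundant in it, so $W\rhd_0A$ implies $W\rhd A$.

**Lemma 5.2 (Filtration).** Let $\Gamma$ be a world, and let $W$ be the set of members of $\Psi$ that are redundant in $\Gamma$.

1. $W$ is a world. Every formula solved by $W$ is solved by $\Gamma$, and every formula redundant in $W$ is redundant in $\Gamma$.
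2. If $\Delta\subseteq\Phi$, $A$ is a subformula of the input, and $\Gamma,\Delta\rhd A$, then $W,\Delta\rhd_0A$.

*Proof.* Item 1 follows by comparing both contexts with $\Gamma,W$.

For item 2, first let $\Gamma,\Delta$ be explosive. If the clause responsible belongs to $\Delta$, the positive atoms that make its premises ready lie in $W\cup\Delta$. If it belongs to $\Gamma$, let $U$ be the set of positive atoms in $\Delta$. No world extending $\Gamma$ contains $U$, so $U\supset\bot$ lies in $W$ by Lemma 3.4. In both cases $W,\Delta$ is explosive.

For the general case, use induction on the number of negative atoms in $\Phi\setminus\Delta$, and then on the size of $A$. We may assume that $\Gamma,\Delta$ and $W,\Delta$ are worlds. The only case of (2) that is not immediate is $A=b\notin\Delta$, solved through a clause $\vec Q\to b$ of $\Gamma$. Thus $\Gamma,\Delta,b\rhd Q_j$ for all $j$.

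It suffices to show that $\langle\Delta,b\rangle$ is redundant in $\Gamma$. Let $\Gamma'\supseteq\Gamma$ be a world such that $\Gamma',b$ solves its premises. Then all members of $\Delta$ are redundant in $\Gamma',b$. So $\Gamma',b\rhd Q_j$ for all $j$, whence $\Gamma'\rhd b$. Lemma 3.4 applies. ∎

We define two nondeterministic procedures on subsets $W\subseteq\Psi$. A run accepts if all its checks and subcalls succeed.

**Fail**$(W,A)$ checks that $W$ is a world, and continues according to $A$:

- For $N\wedge M$, guess a conjunct and call Fail on it.
- For ${\uparrow}P$, call Fail$(W,P)$.
- For $P\supset N$, guess $L\in d(P)$ and call Fail$(W\cup\{L\},N)$.
- For $p$, check that $p\notin W$. For any other positive $P$, call Fail$(W,L)$ for all $L\in d(P)$.
- For $b$, check that $b\notin W$. For each clause $\vec P\to b$ of $W\cap\Phi$, guess $i$ and call Fail$(W\cup\{b\},P_i)$. For each $\langle\Delta,b\rangle\in W$, guess $L\in\Delta$ and call Needed$(W\cup\{b\},L)$.

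**Needed**$(W,L)$ is called on worlds $W$ and $L\in\Phi$. If $L=p$, it checks that $p\notin W$. Otherwise it guesses a world $W'$ with $W\subseteq W'\subseteq\Psi$, and a clause $\vec P\to h$ of $L$:

- If $h={\uparrow}Q$, check that all $P_i$ are ready in $W'$.
- If $h=a$, check that $W',a\rhd_0P_i$ for all $i$, and call Fail$(W',a)$.

Along a chain of calls, the set of negative atoms in $W$ never shrinks. It grows at each call made by Fail$(W,b)$, and there are $O(n)$ calls between two such events. So the depth is $O(n^2)$. Each call does $2^{O(n)}$ work and makes $2^{O(n)}$ subcalls. Hence every run takes exponential time.

**Lemma 5.3.** Fail$(W,A)$ has an accepting run iff $W$ does not solve $A$. Needed$(W,L)$ has an accepting run iff $L$ is not redundant in $W$.

*Proof.* Use induction on the maximal depth of calls. Fail is the negation of (2), given the description of the premises of $\langle\Delta,b\rangle$. An accepting run of Needed exhibits a violation of the test in Lemma 3.4, or a positive atom missing from $W$.

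Conversely, let a world $\Gamma'\supseteq W$ violate the test for some clause of $L$. Let $W'$ be obtained from $\Gamma'$ by Lemma 5.2. Then $W\subseteq W'$, and $W'$ contains every positive atom of $\Phi$ that belongs to $\Gamma'$. This settles the case $h={\uparrow}Q$. If $h=a$, Lemma 5.2 gives $W',a\rhd_0P_i$ for all $i$, and shows that $W'$ does not solve $a$. ∎

By Lemmas 3.6 and 5.2, $F$ is unsafe iff there is a world $W\subseteq\Psi$ with $W\rhd_0F$ in which no $L\in d(F)$ is redundant. Likewise, $A_1,\dots,A_m/B$ is not admissible iff some world $W\subseteq\Psi$ has $W\rhd_0A_i$ for all $i$ and does not solve $B$. By Lemma 5.3, both conditions are in NEXP.

### 5.2 Lower bound for implicational logic

A *dependency quantified Boolean formula* consists of variables $x_1,\dots,x_n,y_1,\dots,y_m$, sets $I_j\subseteq\{1,\dots,n\}$, and a formula $\psi$ in conjunctive normal form. It is *true* if there are functions $f_j:\{0,1\}^{I_j}\to\{0,1\}$ such that, for every $\alpha\in\{0,1\}^n$, the assignment $x_i=\alpha_i$, $y_j=f_j(\alpha|_{I_j})$ satisfies $\psi$. Deciding truth is NEXP-complete [7]. (The usual definitional variables, depending on all $x_i$, put any matrix into conjunctive normal form.)

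In our reduction, the unknown context plays the role of the functions $f_j$. We use the following negative atoms:

- $u^0$ and $u^1$, for each variable $u$;
- $g_0,\dots,g_n$ and $e$;
- $t_{j,k}$, for $1\le j\le m$ and $0\le k\le|I_j|$.

Let $T$ be the set of all $t_{j,k}$. For a partial assignment $\rho$, let $x^\rho$ be the set of atoms $x_i^{\rho(i)}$.

The set $D$ searches for a mistake. It consists of the following plain formulas:

- (D1) $(x_i^\beta\supset g_i)\supset g_{i-1}$, for $1\le i\le n$ and $\beta\in\{0,1\}$;
- (D2) $\{\,T\supset u^\beta\mid u=\beta\text{ falsifies a literal of }C\,\}\supset g_n$, for each conjunct $C$ of $\psi$;
- (D3) $((T\setminus\{t\})\supset t)\supset g_n$, for each $t\in T$.

For $I_j=\{i_1,\dots,i_r\}$, the set $E_j$ asks for a value of $y_j$ at every argument. It consists of
$$(x_{i_k}^0\supset t_{j,k})\supset(x_{i_k}^1\supset t_{j,k})\supset t_{j,k-1}\quad(1\le k\le r),\qquad y_j^0\supset t_{j,r},\qquad y_j^1\supset t_{j,r}.$$
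The formulas (D3) will prevent a context from answering this request with clauses of its own for the atoms in $T$. Finally, put
$$G_j=E_j\supset t_{j,0},\qquad Y=\{G_1,\dots,G_m\}\supset g_0,\qquad X=Y\supset g_0,\qquad N=(D\cup\{X\})\supset e.$$
All these formulas are implicational and are computable in polynomial time.

**Lemma 5.4.** If the Boolean formula is true, there is an implicational context $\Gamma$ that solves $N$ and every member of $D\cup\{X\}$, has $\Gamma,N\rhd e$, and solves neither $g_0$ nor $e$.

*Proof.* Let $\Gamma$ consist of $D$, the formula $g_0\supset e$, and all $x^\rho\supset y_j^{f_j(\rho)}$ for $\rho\in\{0,1\}^{I_j}$.

For each $\rho\in\{0,1\}^{I_j}$, we have $\Gamma,E_j,x^\rho\rhd t_{j,|I_j|}$. Descending through $E_j$ gives $\Gamma\rhd G_j$. Hence $\Gamma,Y\rhd g_0$, that is, $\Gamma\rhd X$. By identity, $\Gamma$ solves the members of $D$. So $\Gamma,N\rhd e$.

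Every context containing $g_0$ solves $Y$. So $\Gamma,X\rhd g_0$ by Lemma 3.3. Thus $\Gamma,X\rhd e$, and $\Gamma\rhd N$.

Suppose that $\Gamma$ solves $e$ or $g_0$. In either case $\Gamma,e\rhd g_0$. Applying Lemma 3.3 along (D1), we obtain $\alpha\in\{0,1\}^n$ such that $\Gamma,e,g_0,\dots,g_n,x^\alpha$ solves the premises of a formula in (D2) or (D3).

The second case is impossible, as no clause of this context has its head in $T$. In the first case, even with $T$ added, the context solves $x_i^\beta$ only if $\beta=\alpha_i$, and $y_j^\beta$ only if $\beta=f_j(\alpha|_{I_j})$. So a conjunct of $\psi$ is falsified, which contradicts the choice of the $f_j$. ∎

**Lemma 5.5.** If the Boolean formula is false, then the rule $D,X/g_0$ is admissible and $N$ is safe.

*Proof.* Let a world $\Gamma$ solve $X$ and the members of $D$. The latter are plain, hence redundant, so we may assume $D\subseteq\Gamma$. Suppose that $\Gamma$ does not solve $g_0$. All contexts below extend $\Gamma$ by implicational formulas, so they are worlds.

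For $\alpha\in\{0,1\}^n$, put $\Gamma_\alpha=\Gamma,g_0,\dots,g_n,x^\alpha$. Then:

> (∗) No formula in (D2) or (D3) has all its premises solved by a context $\Gamma_\alpha$.

Otherwise, Lemma 3.3 would give $\Gamma,g_0,\dots,g_{n-1},x^\alpha\rhd g_n$. Then $n$ further applications of it along (D1) would give $\Gamma\rhd g_0$.

Since $\Gamma,Y\rhd g_0$, some clause of $\Gamma,Y$ with head $g_0$ has its premises solved by $\Gamma,Y,g_0$. By Corollary 3.5, they are solved by $\Gamma,g_0$. The clause cannot belong to $\Gamma$, so it is that of $Y$. Thus $\Gamma,g_0\rhd G_j$ for every $j$.

Fix $j$, with $I_j=\{i_1,\dots,i_r\}$, and fix $\rho\in\{0,1\}^{I_j}$. For $0\le k\le r$, put
$$\Theta_k=\Gamma,\ g_0,\ E_j,\ t_{j,0},\dots,t_{j,k-1},\ x_{i_1}^{\rho(i_1)},\dots,x_{i_k}^{\rho(i_k)}.$$
We know that $\Theta_0\rhd t_{j,0}$. Suppose that $\Theta_k\rhd t$, where $t=t_{j,k}$. By Lemma 3.3, some clause of $\Gamma$ or $E_j$ with head $t$ has its premises solved by $\Theta_k,t$.

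Assume that the clause belongs to $\Gamma$, and let $\alpha$ extend $\rho$. Its premises are solved by $\Gamma_\alpha,T,E_j$, hence by $\Gamma_\alpha,T$, by Corollary 3.5. Lemma 3.3 then gives $\Gamma_\alpha,T\setminus\{t\}\rhd t$. This contradicts (∗).

So the clause belongs to $E_j$. If $k<r$, this gives $\Theta_{k+1}\rhd t_{j,k+1}$. If $k=r$, it gives $\Theta_r,t\rhd y_j^\beta$ for some $\beta$. Define $f_j(\rho)$ to be such a $\beta$. By Corollary 3.5 again,
$$\Gamma_\alpha,T\rhd y_j^{f_j(\alpha|_{I_j})}\qquad\text{for all }\alpha\text{ and }j.$$
As the Boolean formula is false, these functions falsify a conjunct of $\psi$ at some $\alpha$. Then $\Gamma_\alpha$ solves all premises of the corresponding formula (D2), contradicting (∗). This proves that the rule is admissible.

It follows that, in any world solving all members of $D\cup\{X\}$, all of them are redundant: those of $D$ by Proposition 4.3, and $X$ by Corollary 3.5.

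Now let a world $\Gamma$ solve $N$. Let $\Gamma'\supseteq\Gamma$ be a world such that $\Gamma',e$ solves all members of $D\cup\{X\}$. These are redundant in $\Gamma',e$, none has a clause with head $e$, and $\Gamma',D,X\rhd e$. Lemma 4.2 gives $\Gamma'\rhd e$. By Lemma 3.4, $N$ is redundant in $\Gamma$. So $N$ is safe. ∎

Lemmas 5.4 and 5.5 give both lower bounds, whether or not contexts and goals are restricted to implicational formulas. This completes the proof of Theorem 5.1. ∎

## 6 Final remarks

**On the contribution.** A solution of a sequent of LJP amounts to an intuitionistic proof from strengthened hypotheses. The strengthening has two sources: a clause may assume its own atomic head, and a clause with a shifted head can be used forever once its premises are ready. Plain formulas are unaffected by both, and up to equivalence they are the only safe ones. Recognizing safety is nevertheless coNEXP-complete. The negative embedding of [1] preserves and reflects solvability, so the lower bound also holds for the implicational fragment of coinductive LJT, the original setting of coinductive proof search.

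**Discussion.** Our results concern the existence of solutions. We do not claim that a cut-reduction procedure, applied to two given solutions, is productive whenever the cut formula is safe. The formula $(a\supset a)\wedge a$ is safe because its second conjunct makes the first one superfluous, but a particular solution may still loop on the first.

**On related work.** Cut elimination for non-wellfounded proofs usually rests on a validity condition on infinite branches or threads [8, 9], with arbitrary cut formulas. In game semantics, the failure of total strategies to compose is likewise remedied by restricting the strategies [10]. Here derivations are unrestricted, and the condition falls on the cut formula.

The model of contexts in Theorem 3.7, with separate left and right readings of a formula, follows the pattern of semantic proofs of cut elimination [11]. The formulas (D1) and $E_j$ adapt the familiar encoding of Boolean quantifiers in intuitionistic logic [12]. Jeřábek [13] proved coNEXP-completeness for admissibility in intuitionistic logic. That is a different problem: it quantifies over substitutions and concerns proofs, while ours quantifies over contexts and concerns solutions.

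**On future work.** We have not determined how large $F^\circ$ must be, nor for which formulas cut reduction is productive on all solutions. In first-order logic an infinite branch need not repeat a goal, so the recursion (2) no longer terminates, and safety calls for other methods.
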